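# The price of fixing the cluster sizes – A hypergeometric story

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agreement between two clusterings can be judged against the hypergeometric model, which fixes the cluster sizes, or against the multinomial model, which does not. The second admits more tests, and dependence may show in the cluster sizes themselves. We prove that this freedom does not change which dependences are detectable, up to an arbitrarily small relative increase of the sample size. The result covers all indices that ignore the names of the clusters, with no condition on the number or the sizes of the clusters. First, if multinomial tests on $n$ individuals have vanishing errors on some families of alternatives, so do explicit hypergeometric tests on $n+o(n)$ individuals. Second, if their power exceeds their level by a fixed $\gamma$, a hypergeometric test on $(1+\eta)n$ individuals has an excess of at least $c_\eta\gamma^4$ for large $n$. Both results follow from bounds on the hypergeometric chance term of a general index under dependent sampling. The conversions can fail for indices that use the names of the clusters. They do not preserve a prescribed fixed level.

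**Keywords** Clustering · Rand Index · Multinomial distribution · Hypergeometric distribution · Permutation test

## 1 Introduction

A clustering is usually validated by comparing it with another one, such as a reference classification or the output of a second method. The comparison is summarized by an index, which has to be read against what chance alone would produce. The choice of the model of chance is known to matter (Gates and Ahn, 2017).

Two models have long competed. Hubert and Arabie (1985) fix the observed cluster sizes and shuffle the individuals, which gives the hypergeometric model. Morey and Agresti (1984) sample the individuals from a population, which gives the multinomial model. Steinley and Brusco (2018) argue for the first and Sundqvist, Chiquet and Rigaill (2020) for the second. The latter authors also make the comparison precise for the Rand Index: when the clusterings are dependent, its hypergeometric chance term has a bias of order at most $1/n$.

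This leaves the underlying question open. Is there some dependence that a well-chosen index reveals under the multinomial model, and that is lost once the cluster sizes are fixed? The concern is real, since two similar clusterings have similar cluster sizes and the hypergeometric model treats this similarity as given. For $2\times2$ tables the question goes back to Barnard (1947); see also Plackett (1977).

Two lines of work come closest. The first studies the power of permutation tests for given statistics (Hoeffding, 1952), or their optimal rates for given classes of alternatives (Berrett et al., 2021; Kim et al., 2022). The second is the broken sample problem, in which only the two margins are observed (Bai and Hsing, 2005; Jiao et al., 2025). There, the margins cannot reveal dependence consistently if the mean square contingency $\chi^2$ is bounded and the maximal correlation stays away from one. With many small clusters, however, $\chi^2$ can be arbitrarily large while the observed partitions show no dependence at all. To our knowledge, no earlier result covers all clustering indices and all joint distributions.

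<center>§</center>

We consider all $[0,1]$-valued indices of $n$ individuals that ignore the names of the clusters. The hypergeometric procedures are given $m$ individuals, where $(1+\eta)n\le m\le 2n$ and $\eta>0$ is arbitrary. No constant depends on the number of clusters. The contributions are as follows.

1. Bound the bias of the hypergeometric chance term of every such index by $C_\eta\sqrt\Delta$, where $\Delta$ is a regularized $\chi^2$ (Theorem 1).
2. Show that a vanishing multinomial chance term forces a vanishing hypergeometric one, as long as a weighted collision rate $D$ stays bounded (Theorem 2).
3. Show that hypergeometric tests detect the cases that these two bounds leave out. This gives the main result: consistent multinomial tests can be replaced by consistent hypergeometric tests on $n+o(n)$ individuals, and non-trivial power is retained with $(1+\eta)n$ individuals (Theorems 3 and 4, Corollary 1).
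4. Show that Theorems 3 and 4 fail when the index may read the names of the clusters (Proposition 1).

## 2 Statistical Model

### 2.1 Indices, tests and their two chance terms

The individuals carry i.i.d. pairs of labels $(X_i,Y_i)$ whose distribution $\pi=(\pi_{k\ell})$ has finite support in $\mathbb N^2$. Its margins are $p$ and $q$, and $\pi^0=p\otimes q$. Rows and columns of zero probability are discarded.

An *index of order $n$* is a function $\varphi(x,y)\in[0,1]$ of two label vectors of length $n$. It is *label-free* if it depends only on the two partitions that they induce. Examples are the Rand Index, the normalized mutual information, and the indicator that any clustering comparison measure exceeds a threshold. Extending the notation of Sundqvist et al. (2020), we set
$$\theta=\mathbb E_\pi\varphi,\qquad \theta_0=\mathbb E_{\pi^0}\varphi .$$

A *test* is an index read as a probability of rejection. Its *multinomial level* is $\sup_\pi\theta_0$. Its *hypergeometric level* is the supremum, over $x$ and $y$, of its mean when $x$ and $y$ are shuffled uniformly and independently. The first level never exceeds the second.

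Throughout,
$$0<\eta\le1,\qquad (1+\eta)n\le m\le 2n,\qquad \varepsilon=1-n/m\in[\eta/2,1/2],\qquad \zeta=\eta/10 .$$
The index $\varphi$ has order $n$ and is label-free, except in Section 4.3. Constants $c,C$ are positive and absolute, while $c_\eta,C_\eta$ depend only on $\eta$. Their values may change from line to line.

Given $m$ individuals, let $I$ and $I'$ range over the ordered $n$-tuples of distinct individuals. Define
$$\widehat\theta=\operatorname*{mean}_{I}\varphi(X_I,Y_I),\qquad H=\operatorname*{mean}_{I,I'}\varphi(X_I,Y_{I'}).$$
Then $\mathbb E_\pi\widehat\theta=\theta$ and $\mathbb E_{\pi^0}H=\theta_0$. The statistic $H$ depends only on the cluster sizes and is the hypergeometric mean of $\widehat\theta$.

*Remark.* For $\varphi=1\{x_1=x_2,\,y_1=y_2\}$, these formulas give the $MRI$ of Sundqvist et al. and the chance term of Hubert and Arabie. We study the opposite situation, in which $\varphi$ may involve almost the whole sample.

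### 2.2 Two measures of dependence

Write
$$a=np,\qquad b=nq,\qquad \mu=n\pi,\qquad \mu^0=n\pi^0,\qquad \nu=\mu-\mu^0 .$$
The first measure is the weighted collision rate
$$D=\sum_{k,\ell}\frac{\mu_{k\ell}^2}{(1+a_k)(1+b_\ell)} .$$

For positive semidefinite matrices $\Gamma,\Gamma'$ and tables $u,v$, put
$$\langle u,v\rangle_{\Gamma\otimes\Gamma'}=\sum\Gamma_{kk'}\Gamma'_{\ell\ell'}u_{k\ell}v_{k'\ell'} .$$
The associated seminorm increases with $\Gamma$ and $\Gamma'$ for the semidefinite order $\preceq$. The second measure is
$$\Delta=\|\nu\|^2_{G\otimes G'},\qquad G=\operatorname{diag}\Big(\frac1{1+a_k}\Big)+\frac{gg^{\top}}{1+M},$$
where $g_k=e^{-(1+\zeta)a_k}$ and $M=\sum_ka_kg_k$. Here and below, a prime on a row quantity denotes its column counterpart. The rank-one term treats the clusters that are likely to go unobserved as one extra cluster.

*Remark.* Let $\chi^2=\sum(\pi_{k\ell}-p_kq_\ell)^2/(p_kq_\ell)$. Then $D\le1+\chi^2$, and $G\preceq2\operatorname{diag}(1/a_k)$ gives $\Delta\le4\chi^2$. The gaps can be large. For two identical clusterings with $K$ equiprobable clusters, $\chi^2=K-1$, whereas $D$ and $\Delta$ are at most $n^2/K$.

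### 2.3 A Poisson model – preparing the study of the cluster sizes

We write $\|\cdot\|_1$ for the total absolute mass of a signed measure. If $Z$ is Poisson with mean $z$, then
$$\mathbb Ef(Z+1)=\mathbb E[f(Z)Z/z],\qquad \frac{d}{dz}\mathbb Ef(Z)=\mathbb E[f(Z+1)-f(Z)].\tag{1}$$
We also need two standard facts.

**Lemma 1.** *(a) If $T$ is a sum of independent $[0,1]$-valued variables, then $\mathbb E(1+T)^{-r}\le C(1+\mathbb ET)^{-r}$ for $1\le r\le4$.*

*(b) If $B$ is a sum of independent Bernoulli variables and has variance $v$, then $\max_j\mathbb P(B=j)$ and $\|\mathrm{Law}(B+1)-\mathrm{Law}(B)\|_1$ are at most $C(1+v)^{-1/2}$.*

*Proof.* Part (a) follows from the Chernoff bound $\mathbb P(T<\mathbb ET/2)\le e^{-\mathbb ET/8}$. For (b), apply Fourier inversion with $|\mathbb Ee^{itB}|\le e^{-2v\sin^2(t/2)}$. The law of $B$ is unimodal, so the second quantity is twice the first. ∎

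Consider independent Poisson variables $S_{k\ell}$, $Z_k$ and $Z'_\ell$ with respective means $(1-\varepsilon)\mu_{k\ell}$, $z_k=\varepsilon a_k$ and $z'_\ell=\varepsilon b_\ell$. With dots denoting sums, let
$$R_k=S_{k.}+Z_k,\qquad R'_\ell=S_{.\ell}+Z'_\ell .$$
The $R_k$ are independent Poisson variables with means $a_k$. Let $\lambda$ be the multiset of the non-zero $R_k$, and let $N=\sum_kR_k$. We write $\mathbb E_\otimes$ and $\mathbb P_\otimes$ when $R$ and $R'$ are made independent.

**Lemma 2.** *There are functions $F(\lambda,\lambda')\in[0,1]$ and $\omega(N,N',S_{..})\in[0,C/\varepsilon]$, not depending on $\pi$, such that*
$$\mathbb E_\pi H=\mathbb E[F\omega]\qquad\text{and}\qquad\mathbb E_\otimes F\le\theta_0 .$$

*Proof.* Draw a Poisson number $N_*$ of individuals, with mean $m$. Put each one in a set $A$ with probability $1-\varepsilon$, and independently in a set $A'$ with the same probability. The $X$-labels in $A$ and the $Y$-labels in $A'$ have counts $R$ and $R'$, and $A\cap A'$ has table $S$. The number of remaining individuals is independent of these variables. It is Poisson with mean $\varepsilon^2m$; let $f$ be its mass function.

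Let $F$ be the mean of $\varphi(X_I,Y_{I'})$ over tuples $I$ from $A$ and $I'$ from $A'$, with $F=0$ if either set has fewer than $n$ members. As $\varphi$ is label-free, $F$ depends only on $(\lambda,\lambda')$. Clearly $\mathbb E_\otimes F\le\theta_0$.

Given $N_*=m$, the sizes of $A$ and $A'$ are independent binomial variables with mean, and hence median, equal to $n$. So both reach $n$ with probability $\varrho\ge1/4$. Given the labels as well, $F$ has mean $\varrho H$. We may therefore take
$$\omega=\frac{f(m-N-N'+S_{..})}{\varrho\,\mathbb P(N_*=m)} .$$
The bound on $\omega$ follows from $f\le C/(\varepsilon\sqrt m)$ and $\mathbb P(N_*=m)\ge c/\sqrt m$. ∎

## 3 Hubert and Arabie's chance term for a general index

### 3.1 Study of the bias

In this subsection $V=(R_k1\{R_k\ge2\})_k$, so that $(V,N)$ determines $\lambda$. Conditionally on $S$, let $P$ be the law of $(V,N)$, and let $P_k$ be its law after $R_k$ is increased by one. Call row $k$ *exposed* if $S_{k.}\ge1$ and $a_k\le1$.

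Suppose that signed measures $Q_k$ are the images, under one map, of measures $f_kQ$ with $Q$ a probability. We then say that the family $(Q_k)$ has *Gram matrix* $\Gamma=(\int f_kf_{k'}\,dQ)$. For two such families, the Cauchy–Schwarz inequality gives
$$\Big\|\sum_{k,\ell}u_{k\ell}\,Q_k\otimes Q'_\ell\Big\|_1\le\|u\|_{\Gamma\otimes\Gamma'} .\tag{2}$$

**Lemma 3.** *The family $(P_k-P)$ is a sum of four families. The first has Gram matrix $J=\operatorname{diag}(1\{k\text{ exposed}\}/z_k)$, and its members have norm at most $2$. The other three have Gram matrices $\preceq\Theta^2G$, where $\Theta$ is a function of $S$ with $\mathbb E\Theta^2\le C_\eta$.*

*Proof.* Let $\tau$ be the shift $N\mapsto N+1$, and let
$$d_k=\mathbb P(R_k=0\mid S)=1\{S_{k.}=0\}e^{-z_k}.$$
Adding an individual to an empty row acts as $\tau$. Using (1) for a non-empty row, we get
$$P_k-P=\alpha_kP+\tau(\beta_kP)+d_k(\tau P-P),\tag{3}$$
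where
$$\alpha_k=1\{R_k\ge2\}Z_k/z_k-(1-d_k),\qquad \beta_k=1\{R_k=0\}-d_k .$$
Here $\alpha_kP$ is the measure $\mathbb E[\alpha_k1\{(V,N)\in\cdot\}\mid S]$, and likewise for $\beta_kP$. Given $S$, the pairs $(\alpha_k,\beta_k)$ are independent and centered. Hence the first two families in (3) have diagonal Gram matrices.

If $S_{k.}\ge1$, then $\alpha_k=Z_k/z_k-1$, which has variance $1/z_k$ and mean absolute value at most $2$. The terms $\alpha_kP$ of the exposed rows thus form the first family of the lemma.

If $S_{k.}=0$, the variable
$$1\{Z_k\ge2\}Z_k/z_k=(Z_k-1\{Z_k=1\})/z_k$$
has second moment at most $2$ and variance at most $4/z_k$. So $\alpha_k$ has conditional variance at most $6/(\varepsilon(1+a_k))$ in every row that is not exposed. The same bound holds for every $\beta_k$, whose variance is at most $e^{-z_k}$.

The last family in (3) has Gram matrix $\kappa^2dd^\top$, where $\kappa=\|\tau P-P\|_1$. To bound $\kappa$, condition on $S$ and $V$. Then $N$ is a constant plus a Bernoulli sum with variance
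$$T=\sum_k1\{S_{k.}=0,\ Z_k\le1\}\frac{z_k}{(1+z_k)^2} .$$
Since $z_k\ge\zeta a_k$,
$$\mathbb ET=\sum_k\frac{e^{-a_k}z_k}{1+z_k}\ge\zeta M .$$
Lemma 1 and Jensen's inequality give $\mathbb E\kappa^4\le C\,\mathbb E(1+T)^{-2}\le C_\eta(1+M)^{-2}$.

It remains to replace $d$ by $g$. Let $\Upsilon=\sum_k(d_k-g_k)^2(1+a_k)$. Its terms are independent and at most $1/\varepsilon$. Both $\operatorname{Var}d_k$ and $(\mathbb Ed_k-g_k)^2$ are at most $g_k\min(a_k,1)$. Hence $\mathbb E\Upsilon\le4M$ and $\mathbb E\Upsilon^2\le C_\eta(1+M)^2$. By Cauchy–Schwarz,
$$\kappa^2dd^\top\preceq2\kappa^2(1+M+\Upsilon)\,G,$$
and the scalar factor has mean at most $C_\eta$ by the two moment bounds. ∎

**Theorem 1.** *For every label-free index and every $\pi$,*
$$|\mathbb E_\pi H-\theta_0|\le C_\eta\sqrt\Delta .$$

*Proof.* We may assume $\Delta\le1$. Let $h(t)$ be the mean of $H$ under $\pi^0+t(\pi-\pi^0)$, for $0\le t\le1$. These distributions have the same margins, and $h(0)=\theta_0$.

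Differentiate the representation of Lemma 2 using (1). Given $S$, the function $F\omega$ evaluated at $S_{..}+1$ depends only on $(V,N)$ and $(V',N')$, which are conditionally independent. All row and column sums of $\nu$ vanish, so
$$|h'(t)|\le\frac C\varepsilon\,\mathbb E\Big\|\sum_{k,\ell}\nu_{k\ell}(P_k-P)\otimes(P'_\ell-P')\Big\|_1 .$$
Expand the right side into sixteen products by Lemma 3, and apply (2). There are three cases.

*Neither factor is the first family.* The product has norm at most $\Theta\Theta'\sqrt\Delta$, whose mean is at most $C_\eta\sqrt\Delta$.

*Exactly one factor is the first family,* say on the row side. The norm is at most $\Theta'\|\nu\|_{J\otimes G'}$. Since $\mathbb EJ\preceq(2/\varepsilon)G$, Cauchy–Schwarz again bounds its mean by $C_\eta\sqrt\Delta$.

*Both factors are the first family.* Only cells with $a_k,b_\ell\le1$ contribute. Over these cells, $\sum\nu_{k\ell}^2\le4\Delta$ and $\sum(\mu^0_{k\ell})^2\le1$. For the cells with $S_{k\ell}=0$, use (2) and
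$$\mathbb P(S_{k\ell}=0,\ S_{k.}\ge1,\ S_{.\ell}\ge1)\le a_kb_\ell .$$
Their mean contribution is at most $2\sqrt\Delta/\varepsilon$. For the other cells, the triangle inequality gives at most
$$4\sum|\nu_{k\ell}|\,\mathbb P(S_{k\ell}\ge1)\le4\sum|\nu_{k\ell}|(\mu^0_{k\ell}+|\nu_{k\ell}|)\le8\sqrt\Delta+16\Delta .$$

Thus $|h'(t)|\le C_\eta\sqrt\Delta$, and we integrate over $t$. ∎

### 3.2 Rare events remain rare

Theorem 1 says nothing when $\Delta$ is of order one. The two lists of cluster sizes can then be truly dependent. We show that, for bounded $D$, this dependence cannot make a very rare event likely.

Fix $\delta\in(0,1]$. Call row $k$ *light* if $a_k\le\delta$ and *heavy* otherwise, and likewise for columns. In this subsection,
$$V_k=\begin{cases}R_k&k\text{ heavy},\\ R_k1\{R_k\ge4\}&k\text{ light},\end{cases}\qquad U_j=\#\{k\text{ light}:R_k=j\}\quad(j=1,2,3).$$
The pair $(V,U)$ determines $\lambda$. The three following lemmas deal with the light part of $V$, its heavy part, and $U$.

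Define a modified model $\widetilde{\mathbb P}$ as follows. In each cell whose row or column is light, replace $S_{k\ell}$ by two independent copies, one counted in $R_k$ and the other in $R'_\ell$. This changes neither the law of $R$ nor that of $R'$.

**Lemma 4 (Light clusters).** *For every event $\mathcal A$ determined by $(V,V')$,*
$$|\mathbb P(\mathcal A)-\widetilde{\mathbb P}(\mathcal A)|\le2\sqrt{\delta D}/\varepsilon .$$

*Proof.* We interpolate between the two models. In each modified cell, use a shared Poisson variable with mean $t(1-\varepsilon)\mu_{k\ell}$ and two unshared ones with mean $(1-t)(1-\varepsilon)\mu_{k\ell}$. Let $\mathcal S$ be generated by all the Poisson variables other than $Z$ and $Z'$. With $\xi_k=Z_k/z_k-1$ and $s_k=\mathbb E[\xi_k\mid\mathcal S,V_k]$, the identities (1) give
$$\frac d{dt}\mathbb P_t(\mathcal A)=(1-\varepsilon)\sum\mu_{k\ell}\,\mathbb E[1_{\mathcal A}\xi_k\xi'_\ell]=(1-\varepsilon)\,\mathbb E\Big[1_{\mathcal A}\sum\mu_{k\ell}s_ks'_\ell\Big].$$
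The sums run over the modified cells. Given $\mathcal S$, all the $s_k$ and $s'_\ell$ are independent and centered. The square of the derivative is therefore at most
$$\sum\mu_{k\ell}^2\,\mathbb E[v_kv'_\ell],\qquad v_k=\mathbb E[s_k^2\mid\mathcal S]\le1/z_k .$$

Light rows satisfy a better bound on average. On $\{R_k\ge4\}$ we have $s_k=\xi_k$. On $\{R_k\le3\}$, (1) gives
$$s_k=-\mathbb P(R_k=3\mid\mathcal S)/\mathbb P(R_k\le3\mid\mathcal S).$$
Using $\xi_k^2\le1+Z_k^2/z_k^2$, (1), and $\mathbb P(R_k\ge j)\le a_k^j/j!$, we obtain
$$\mathbb Ev_k\le\mathbb P(R_k\ge2)+(1+1/z_k)\,\mathbb P(R_k\ge3)\le a_k^2/\varepsilon .$$

In a modified cell, suppose by symmetry that $a_k\le b_\ell$. Then row $k$ is light, and
$$\mathbb E[v_kv'_\ell]\le\frac{a_k^2}{\varepsilon^2b_\ell}\le\frac{4\delta}{\varepsilon^2(1+a_k)(1+b_\ell)} .$$
Sum over the cells and integrate over $t$. ∎

The next lemma is a Poisson version of the product formula of Bai and Hsing (2005) and Jiao et al. (2025).

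**Lemma 5 (Heavy clusters).** *The density $\widetilde L$ of $(R,R')$ under $\widetilde{\mathbb P}$ with respect to $\mathbb P_\otimes$ satisfies*
$$\mathbb E_\otimes\widetilde L^2\le\exp\big(4D/(\varepsilon\delta^2)\big).$$

*Proof.* Let $A_{k\ell}=(1-\varepsilon)\mu_{k\ell}/\sqrt{a_kb_\ell}$ if $k$ and $\ell$ are heavy, and $A_{k\ell}=0$ otherwise. By Cauchy–Schwarz, its singular values satisfy $\sigma_r\le1-\varepsilon$. Also $\sum\sigma_r^2=\sum A_{k\ell}^2\le4D/\delta^2$.

The orthonormal Charlier polynomials $c_i$, indexed by multi-indices, have generating function
$$\Phi_u(R)=\prod_k(1+u_k/\sqrt{a_k})^{R_k}e^{-u_k\sqrt{a_k}}=\sum_ic_i(R)\frac{u^i}{\sqrt{i!}} .$$
A direct calculation gives $\widetilde{\mathbb E}[\Phi_u(R)\Phi'_w(R')]=\exp(u^\top Aw)$. Expand this as $\sum_{i,j}t_{ij}u^iw^j/\sqrt{i!\,j!}$.

The sum $\sum t_{ij}^2$ is the mean of $|\exp(u^\top Aw)|^2$ for independent standard complex Gaussian vectors $u$ and $w$. It is thus unchanged by orthogonal changes of $u$ and of $w$. Diagonalizing $A$, we find
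$$\sum_{i,j}t_{ij}^2=\prod_r(1-\sigma_r^2)^{-1}\le\exp\Big(\sum_r\sigma_r^2/\varepsilon\Big).$$
So $\sum t_{ij}c_i(R)c'_j(R')$ converges in $L^2(\mathbb P_\otimes)$. The signed measure with this density has the same generating function as $(R,R')$ under $\widetilde{\mathbb P}$. The series therefore equals $\widetilde L$. ∎

We write $\operatorname{Ent}$ for Shannon entropy and $\mathrm I$ for mutual information.

**Lemma 6 (Small clusters).** $\operatorname{Ent}(U)-\operatorname{Ent}(U\mid V,S)\le C\log(2/\varepsilon)$.

*Proof.* Let $h_j=\sum_{k\text{ light}}a_k^j$, so that $\operatorname{Var}U_j\le\mathbb EU_j\le h_j$. An integer variable with variance $v$ has entropy at most $\frac12\log(2\pi e(v+1/12))$ (Cover and Thomas, 2006). Hence
$$\operatorname{Ent}(U)\le\tfrac12\sum_{j=1}^3\log(1+h_j)+C .$$

Let $\mathcal K_j$ be the set of light rows with $S_{k.}=0$ and $Z_k\in\{0,j\}$. Let $\mathcal F_j$ be generated by $S$, by $\mathcal K_j$, and by the $Z_k$ outside $\mathcal K_j$. It determines $V$ and the $U_i$ with $i\ne j$. By the chain rule,
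$$\operatorname{Ent}(U\mid V,S)\ge\sum_j\operatorname{Ent}(U_j\mid\mathcal F_j).$$

Given $\mathcal F_j$, the count $U_j$ is a constant plus independent Bernoulli variables with odds $z_k^j/j!$, one for each $k\in\mathcal K_j$. Its variance is at least $T_j/24$, where $T_j=\sum_{k\in\mathcal K_j}z_k^j$. The light rows belong to $\mathcal K_j$ independently, each with probability at least $1/e$. So $\mathbb ET_j\ge\varepsilon^3h_j/e$.

An entropy is at least minus the logarithm of the largest atom. Lemma 1 and Jensen's inequality now give
$$\operatorname{Ent}(U_j\mid\mathcal F_j)\ge\tfrac12\mathbb E\log(1+T_j)-C\ge\tfrac12\log(1+\varepsilon^3h_j)-C .$$
Subtracting proves the lemma. ∎

**Theorem 2.** *For every label-free index, every $\pi$, and all $\delta\in(0,1]$ and $s>0$,*
$$\mathbb E_\pi H\le\frac C\varepsilon\left[e^{2s}\theta_0+\frac{\sqrt{\delta D}}\varepsilon+\exp\Big(\frac{2D}{\varepsilon\delta^2}-\frac s2\Big)+\frac{\log(2/\varepsilon)}s\right].$$
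*In particular, for fixed $\eta$ and bounded $D$, $\theta_0\to0$ implies $\mathbb E_\pi H\to0$, uniformly in $n$, $\varphi$ and $\pi$.*

*Proof.* The density of $(V,U,V',U')$ with respect to $\mathbb P_\otimes$ is $L_0L_1$, where
$$L_0=\frac{\mathbb P(V,V')}{\mathbb P(V)\mathbb P(V')},\qquad L_1=\frac{\mathbb P(U,U'\mid V,V')}{\mathbb P(U\mid V)\mathbb P(U'\mid V')} .$$
The function $F$ of Lemma 2 therefore satisfies
$$\mathbb EF\le e^{2s}\theta_0+\mathbb P(L_0>e^s)+\mathbb P(L_1>e^s).$$

Markov's inequality gives $\mathbb P_\otimes(L_0>e^s)\le e^{-s}$. By Lemma 4, Cauchy–Schwarz and Lemma 5,
$$\mathbb P(L_0>e^s)\le\frac{2\sqrt{\delta D}}\varepsilon+\exp\Big(\frac{2D}{\varepsilon\delta^2}-\frac s2\Big).$$

Rows and columns are independent given $S$. So Lemma 6 and its column version give
$$\mathbb E\log L_1=\mathrm I(U;V'\mid V)+\mathrm I(U';V,U\mid V')\le C\log(2/\varepsilon).$$
The negative part of $\log L_1$ has mean at most $\mathbb E(1/L_1)\le1$. Hence $\mathbb P(L_1>e^s)\le C\log(2/\varepsilon)/s$, and Lemma 2 yields the inequality. For the last claim, choose $\delta$ small and then $s$ large. ∎

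## 4 From multinomial tests to hypergeometric tests

Theorems 1 and 2 do not help when $\Delta$ or $D$ is too large. We now show that these are cases in which a hypergeometric test sees the dependence directly.

### 4.1 Vanishing errors – a weighted $MRI$

Let $(n_{k\ell})$ be the contingency table of the $m$ individuals. Summing over its non-empty cells, define
$$W=\sum_{k,\ell}\frac{n_{k\ell}(n_{k\ell}-1)}{n_{k.}\,n_{.\ell}} .$$
This statistic counts the same pairs as the $MRI$, with the weights of Pearson's statistic. It can be computed in time $O(m)$ from the sparse table of Sundqvist et al. (2020).

We use the following form of Cauchy–Schwarz, valid for $w_i\ge0$ and $r_i>0$:
$$\sum_i\frac{w_i}{r_i}\ge\frac{(\sum_iw_i)^2}{\sum_iw_ir_i} .\tag{4}$$

**Lemma 7.** *The hypergeometric mean of $W$ is at most $1$, whatever the cluster sizes. Moreover, for $\beta\in(0,1)$, $D\ge C/\beta^2$ implies $\mathbb P_\pi(W\ge2/\beta)\ge1-\beta$.*

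*Proof.* Summing over the non-empty rows and columns, the hypergeometric mean is
$$\sum_{k,\ell}\frac{(n_{k.}-1)(n_{.\ell}-1)}{m(m-1)}\le1 .$$

For the second claim, put
$$t_{k\ell}=(1+a_k)(1+b_\ell),\qquad w_{k\ell}=\frac{n_{k\ell}(n_{k\ell}-1)}{t_{k\ell}},\qquad r_{k\ell}=\frac{n_{k.}n_{.\ell}}{t_{k\ell}} .$$
Then $W=\sum w_{k\ell}/r_{k\ell}$, and the mean of $\sum w_{k\ell}$ lies in $[D,4D]$. Disjoint pairs of individuals are independent and $\mu_{k\ell}\le t_{k\ell}$, so
$$\operatorname{Var}\sum w_{k\ell}\le\sum\frac{2m^2\pi_{k\ell}^2+4m^3\pi_{k\ell}^3}{t_{k\ell}^2}\le40D .$$
Given that two specified individuals fall in cell $(k,\ell)$, the mean of $r_{k\ell}$ is at most $C$, by Cauchy–Schwarz. Hence $\mathbb E\sum w_{k\ell}r_{k\ell}\le CD$.

By (4) and the inequalities of Chebyshev and Markov, $W\ge c\beta D$ with probability at least $1-160/D-\beta/2$. ∎

**Theorem 3.** *Let $\beta\in(0,1)$ and let $\varphi$ be a label-free test on $n$ individuals. The label-free test on $m$ individuals*
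$$\psi=\max\big(1\{W\ge2/\beta\},\ \widehat\theta\,1\{H\le\beta/2\}\big)$$
*has hypergeometric level at most $\beta$. For every $\pi$ with $\theta_0\le\exp(-C\eta^{-9}\beta^{-14})$,*
$$\mathbb E_\pi\psi\ge\mathbb E_\pi\varphi-\beta .$$

*Proof.* The first term of the maximum has hypergeometric mean at most $\beta/2$, by Lemma 7. The second has mean $H1\{H\le\beta/2\}\le\beta/2$.

If $D\ge C/\beta^2$, Lemma 7 gives $\mathbb E_\pi\psi\ge1-\beta$. Otherwise, apply Theorem 2 with $\delta=c\varepsilon^4\beta^6$ and $s=C'\varepsilon^{-9}\beta^{-14}$. Choose $c$ small, then $C'$ large, then the constant in the condition on $\theta_0$ large. This gives $\mathbb E_\pi H\le\beta^2/2$. Thus $\mathbb P_\pi(H>\beta/2)\le\beta$, and $\mathbb E_\pi\psi\ge\theta-\beta$. ∎

### 4.2 Non-trivial power – estimating $\Delta$

We now build a test that responds to small values of $\Delta$. Its weights come from a pilot sample, as in the flattening method of Diakonikolas and Kane (2016). The unobserved mass is estimated by the number of singletons (Good, 1953).

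Take a pilot sample of Poisson size with mean $(1+\zeta)n$, and let $\widetilde R_k$ be its row totals. Set
$$\widehat g_k=1\{\widetilde R_k=0\},\qquad\widehat M=\#\{k:\widetilde R_k=1\},\qquad\widehat G=\operatorname{diag}\Big(\frac1{1+\widetilde R_k}\Big)+\frac{\widehat g\,\widehat g^\top}{1+\widehat M} .$$

Then form four tables $A_1,A_2,B_1,B_2$. Each uses an independent Poisson number, with mean $\zeta n$, of fresh couples of individuals. In $A_i$, a couple contributes both labels of its first member. In $B_i$, it contributes the $X$-label of its first member and the $Y$-label of its second. Let
$$\Xi=\langle A_1-B_1,\ A_2-B_2\rangle_{\widehat G\otimes\widehat G'},\qquad\psi_\Lambda=\frac12+\frac{[\Xi]_\Lambda}{2\Lambda},$$
where $[\cdot]_\Lambda$ is truncation to $[-\Lambda,\Lambda]$. Set $\psi_\Lambda=1/2$ if more than $m$ individuals are needed. Averaging over the Poisson sizes gives a label-free test on $m$ individuals.

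**Lemma 8.** *The hypergeometric mean of $\psi_\Lambda$ is always $1/2$. For $\Lambda\ge C$ and every $\pi$,*
$$\mathbb E_\pi\psi_\Lambda-\frac12\ge\frac{c_\eta\min(1,\Delta)}\Lambda-\frac C{\Lambda^2}-\frac{C_\eta}n .$$

*Proof.* After shuffling, all choices of distinct $X$-positions and distinct $Y$-positions produce the same law. The number of individuals needed is symmetric in the sizes of $A_1$ and $B_1$. Exchanging these two tables therefore preserves the joint law and changes the sign of $\Xi$. This proves the first claim.

The number of individuals needed has mean $(1+9\zeta)n\le m-\zeta n$ and variance at most $3n$. At a cost of $C_\eta/n$, we may thus assume an unlimited supply. The tables $A_i$ and $B_i$ are then independent Poisson tables with means $\zeta\mu$ and $\zeta\mu^0$. Write
$$\Gamma=\widehat G\otimes\widehat G',\qquad x=\zeta^2\|\nu\|_\Gamma^2,\qquad y=\|\mu^0\|_\Gamma .$$

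*Step 1: $x\ge c\zeta^2\Delta$ with probability at least $1/2$.* Let $\Upsilon=\sum_k(g_k-\widehat g_k)^2(1+\widetilde R_k)$. Then $\mathbb E\widehat M=(1+\zeta)M$, and
$$\mathbb E\Upsilon=\sum_k\big[g_k(1-g_k)^2+g_k^2(1-g_k+(1+\zeta)a_k)\big]\le6M .$$
By Cauchy–Schwarz, $gg^\top\preceq2(1+\widehat M+\Upsilon)\widehat G$. So with probability at least $0.9$, the rank-one part of $G$ is $\preceq C\widehat G$. The same holds for the columns.

Splitting $G$ and $G'$ into their two parts writes $\Delta$ as four terms. Each of the three terms with a diagonal factor is a sum $\sum w_i$ of deterministic non-negative numbers. Replacing its diagonal factors by their pilot versions gives $\sum w_i/r_i$. Here $r_i$ is $(1+\widetilde R_k)/(1+a_k)$, its column counterpart, or their product, so $\mathbb Er_i\le C$. By (4), the new sum is at least $c\sum w_i$ with probability at least $0.9$. On the intersection of these five events, $\Delta\le C\|\nu\|_\Gamma^2$.

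*Step 2: $\mathbb Ey^2\le C$.* We have $y^2=(a^\top\widehat Ga)(b^\top\widehat G'b)/n^2$, so it suffices to show $\mathbb E(a^\top\widehat Ga)^2\le Cn^2$. For the diagonal part,
$$\mathbb E\Big(\sum_k\frac{a_k^2}{1+\widetilde R_k}\Big)^2\le n\sum_ka_k^3\,\mathbb E(1+\widetilde R_k)^{-2}\le2n^2 .$$
For the other part we use Rosenthal's (1970) inequality: independent non-negative variables $T_k$ satisfy $\mathbb E(\sum T_k)^8\le C[(\sum\mathbb ET_k)^8+\sum\mathbb ET_k^8]$. It gives $\mathbb E(a^\top\widehat g)^8\le C(M^8+n)$. Since $M\le n$, Cauchy–Schwarz and Lemma 1 yield
$$\mathbb E\frac{(a^\top\widehat g)^4}{(1+\widehat M)^2}\le\frac{C(M^8+n)^{1/2}}{(1+M)^2}\le Cn^2 .$$

*Step 3: the truncation.* Condition on the pilot sample. Then $\Xi$ has mean $x$. Let $w=\zeta(\mu+\mu^0)$ and $\Omega=\operatorname{diag}(w)$. The entries of $\Gamma$ lie in $[0,4]$, so
$$\operatorname{tr}(\Gamma\Omega\Gamma\Omega)\le4\|w\|_\Gamma^2,\qquad\|w\|_\Gamma\le\sqrt x+2y .$$
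In particular, $\Gamma^{1/2}\Omega\Gamma^{1/2}$ has operator norm at most $2\|w\|_\Gamma$. The variance of $\Xi$ is therefore
$$\sigma^2=\operatorname{tr}(\Gamma\Omega\Gamma\Omega)+2\zeta^2\nu^\top\Gamma\Omega\Gamma\nu\le8x+32y^2+4x^{3/2}+8xy .$$
We claim that
$$\mathbb E\big([\Xi]_\Lambda\mid\text{pilot}\big)\ge\tfrac18\min(x,\Lambda)-Cy^2/\Lambda .\tag{5}$$
Fix a small absolute constant $c_0$. If $y>c_0\Lambda$, then (5) is trivial for large $C$. Suppose that $y\le c_0\Lambda$ and that $\Lambda$ is large.

- If $x\le\Lambda/2$, then $[\Xi]_\Lambda\ge\Xi-(\Xi-x)^2/(2\Lambda)$. The mean is at least $x-\sigma^2/(2\Lambda)\ge x/2-16y^2/\Lambda$.
- If $x>\Lambda/2$, then $\sigma^2\le x^2/40$. So $\Xi\ge x/2$ with probability at least $0.9$, and the mean is at least $0.9\Lambda/4-0.1\Lambda=\Lambda/8$.

This proves (5). Take its expectation and use Steps 1 and 2. ∎

**Theorem 4.** *Let $\gamma\in(0,1]$ and $n\ge C_\eta\gamma^{-4}$, and let $\varphi$ be a label-free index of order $n$. There is a label-free test $\psi$ on $m$ individuals, with hypergeometric level $1/2$, such that for every $\pi$,*
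$$\theta-\theta_0\ge\gamma\quad\Longrightarrow\quad\mathbb E_\pi\psi\ge\tfrac12+c_\eta\gamma^4 .$$

*Proof.* The test $\psi_*=(1+\widehat\theta-H)/2$ has hypergeometric mean $1/2$. Let $d=\min(1,\sqrt\Delta)$ and suppose $\theta-\theta_0\ge\gamma$. By Theorem 1 and Lemma 8, there are constants $c_1\le1\le C_1$, depending only on $\eta$, such that
$$\mathbb E_\pi\psi_*-\frac12\ge\frac{\gamma-C_1d}2,\qquad\mathbb E_\pi\psi_\Lambda-\frac12\ge\frac{c_1d^2}\Lambda-\frac{C_1}{\Lambda^2}-\frac{C_1}n .$$
Put $u=\gamma/C_1$ and $t=c_1u/(C_1\Lambda)\le1/2$, and let $\psi=t\psi_*+(1-t)\psi_\Lambda$. Then
$$\Lambda\Big(\mathbb E_\pi\psi-\frac12\Big)\ge\frac{c_1}2(u^2-ud+d^2)-\frac{C_1}\Lambda-\frac{C_1\Lambda}n .$$
The first term is at least $3c_1u^2/8$. Take $\Lambda$ to be a large multiple of $\gamma^{-2}$, depending on $\eta$. For $n\ge C_\eta\gamma^{-4}$, each subtracted term is then at most $c_1u^2/8$. Dividing by $\Lambda$ gives the result. ∎

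We can now answer the question of the introduction.

**Corollary 1.** *Let $\mathcal P_n$ be any families of joint distributions, with any finite numbers of clusters. Let $\varphi_n$ be label-free tests on $n$ individuals.*

*(a) Suppose that their multinomial level tends to $0$ and their power tends to $1$ uniformly on $\mathcal P_n$. Then some label-free tests on $n+o(n)$ individuals have hypergeometric level tending to $0$ and power tending to $1$ uniformly on $\mathcal P_n$.*

*(b) Suppose that their power on $\mathcal P_n$ exceeds their multinomial level by a fixed $\gamma>0$. Then, for every $\eta\in(0,1]$ and all large $n$, some label-free test on $\lceil(1+\eta)n\rceil$ individuals has power on $\mathcal P_n$ exceeding its hypergeometric level by $c_\eta\gamma^4$.*

*Proof.* The multinomial level bounds $\theta_0$ for every $\pi$. For (a), apply Theorem 3 with $m=\lceil(1+\eta)n\rceil$ and $\eta=\beta$ tending to $0$ slowly enough. For (b), apply Theorem 4. ∎

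The converse implications need no additional individuals, since a hypergeometric test is also a multinomial test.

### 4.3 The names of the clusters must be ignored

The following example uses the standard device of sharing a secret bit through a parity.

**Proposition 1.** *Let $n<m<2n$ and $\beta>0$. There are a test $\varphi$ on $n$ individuals, not label-free, and a finite family of distributions on which $\theta\ge1-\beta$ and $\theta_0\le\beta$, with the following property. Every test on $m$ individuals has power at most its hypergeometric level plus $\beta$ at some member of the family.*

*Proof.* Take $K$ equiprobable types of individuals. Give them $X$-names and $Y$-names through two independent uniform permutations of $\{1,\dots,K\}$.

Consider each pair $(A,B)$ made of a set of $n$ $X$-names and a set of $n$ $Y$-names. Attach a bit, indexed by $(A,B)$, to each of its $2n$ names. Independently for each pair, draw these bits uniformly subject to one constraint: their sum is odd exactly when the names belong to at most $m$ types in total. The label of a type on each side is its name together with all the bits attached to that name. Each outcome of this construction defines a distribution $\pi$.

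Let $\varphi$ reject when the observed names form two $n$-sets $A,B$ whose $2n$ bits indexed by $(A,B)$ have odd sum. This rule does not depend on the outcome. Since $m<2n$, every outcome has $\theta\ge1-n^2/K$ and $\theta_0\le2n^2/K$.

Now observe $m$ individuals, condition on their types being distinct, and average over the construction. The two sequences of names are independent and uniform. If all the names of $(A,B)$ are observed, its bits are uniform subject to an odd sum. Otherwise its observed bits are independent and uniform. This law is invariant under shuffling either label vector. So the average power of any test is at most its hypergeometric level plus $m^2/K$. Take $K$ large. ∎

## 5 Conclusion

The multinomial model supplies the population quantities $\theta$ and $\theta_0$ that an index is meant to estimate. For deciding whether two clusterings are dependent, however, fixing the cluster sizes costs little, in the following sense.

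- For label-free indices, the hypergeometric chance term has small bias when $\Delta$ is small. It preserves very rare events when $D$ is bounded.
- When either condition fails, a hypergeometric test responds to the dependence directly.
- Consistent detection therefore costs only $o(n)$ additional individuals. Non-trivial detection costs an arbitrarily small fraction of $n$.
- The conversions rely on comparing partitions rather than named classifications.

The constants are far too large for numerical use, and the conversions do not preserve a fixed level such as 5%. We do not know whether the additional individuals can be dispensed with entirely.
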